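\documentclass[12pt,a4paper]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\rank}{rank}

\title{\textbf{Multitime controllability via\\ Hamiltonian linear PDE systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ghiu and Udri\c ste found two controllability criteria for first order multitime linear PDE systems with a completely integrable homogeneous part and a path independent gramian integral. The gramian criterion applies to comparable multitimes. The rank criterion applies to constant coefficients and strictly ordered multitimes. We give short proofs of both under the original hypotheses. These hypotheses say exactly that one block triangular Hamiltonian system is completely integrable or, for constant coefficients, that its matrices commute. The rank criterion then follows from one matrix exponential, one integral identity on a segment and a dimension count. Its proof uses neither the Frobenius theorem nor the gramian criterion.
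\end{abstract}

AMS Subject Classification: 93B05, 93C20, 35N10.

Keywords: multitime controllability, controllability matrix, commuting Hamiltonian matrices.

\section{Introduction}

In a multitime linear system the state depends on several evolution parameters, and each partial derivative of the state has its own input. The inputs cannot be chosen freely, because the mixed derivatives of the state must agree. The controllability and reachability problems ask which states can be joined in spite of this constraint.

Earlier work includes \cite{Kh} (controllability of Pfaffian systems), \cite{U1} (multitime controllability and observability), \cite{G} (a Popov--Belevich--Hautus theorem) and \cite{U2} (Hamiltonian PDE systems in multitime optimal control). Our subject is the main result of Ghiu and Udri\c ste \cite{GU}: the rank criterion for autonomous systems (their Theorems 4.1 and 4.2), together with the gramian criterion on which they base it (their Theorems 3.3 and 3.4). Both require the conditions (\ref{flat}) and (\ref{gram}) below. The sequel \cite{GU2} carries the gramian argument over to monotone curves and studies a controllability functional. The proof in \cite{GU} is the simplest earlier one known to us; we were not able to consult the texts of \cite{G}, \cite{Kh}, \cite{U1}.

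Our proof rests on two observations. First, (\ref{flat}) and (\ref{gram}) together are the integrability conditions of a single system for the state and the costate. Its solutions supply admissible controls automatically. Second, for constant coefficients and strictly ordered multitimes, the solutions whose state vanishes at both multitimes form a space that is closed under differentiation. This is what makes the controllability matrix appear.

The single-time ingredients are classical. Steering by a solution of the adjoint system and the orthogonality argument of Section 3 go back to Kalman's theory \cite{KHN} and are used in \cite{GU}. The identity behind Proposition \ref{ends} is standard for linear Hamiltonian systems \cite{Co}. Van Loan \cite{VL} computes gramians from block triangular exponentials, and showing that a kernel is invariant is a familiar device for Lyapunov equations \cite{ZDG}.

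Section 2 introduces the Hamiltonian system. Section 3 proves the gramian criterion. Section 4 proves the rank criterion, using Section 2 alone. Section 5 compares the proofs and records two by-products.

\section{Hamiltonian linear PDE system of\\ first order}

Let $D\subseteq\mathbb{R}^m$ be open and convex, with coordinates $s^1,\dots,s^m$, and write $\partial_\alpha=\partial/\partial s^\alpha$. Greek indices run from $1$ to $m$, and all sums are written explicitly. Given $\mathcal{C}^1$ matrix functions $M_\alpha:D\to\mathcal{M}_n(\mathbb{R})$ and $N_\alpha:D\to\mathcal{M}_{n,k}(\mathbb{R})$, consider the system
\begin{equation}\label{sys}
\partial_\alpha x=M_\alpha x+N_\alpha u_\alpha,\qquad \alpha=\overline{1,m}.
\end{equation}
Put $Q_\alpha=N_\alpha N_\alpha^\top$. Throughout the paper we assume that, for all $\alpha,\beta$,
\begin{align}
\partial_\beta M_\alpha+M_\alpha M_\beta&=\partial_\alpha M_\beta+M_\beta M_\alpha,\label{flat}\\
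\partial_\beta Q_\alpha+M_\alpha Q_\beta+Q_\beta M_\alpha^\top&=\partial_\alpha Q_\beta+M_\beta Q_\alpha+Q_\alpha M_\beta^\top.\label{gram}
\end{align}
These are the hypotheses (2.6) and (3.3) of \cite{GU}. They express, respectively, the complete integrability of the homogeneous system and the path independence of the gramian integral.

We write $t_0\le t$, or $t_0<t$, when the inequality holds in every coordinate. For $t_0,t\in D$ we set $h=t-t_0$ and $\gamma(\tau)=t_0+\tau h$, $\tau\in[0,1]$. Along such a segment (\ref{sys}) is a linear ODE, so a solution is determined by the inputs and its value at one point.

\begin{definition}
a) A control is a family of $\mathcal{C}^1$ functions $u_\alpha:D\to\mathbb{R}^k$ for which
\begin{equation}\label{adm}
M_\alpha N_\beta u_\beta+\partial_\beta(N_\alpha u_\alpha)
\end{equation}
is symmetric in $\alpha,\beta$. A trajectory is a solution $x:D\to\mathbb{R}^n$ of $(\ref{sys})$ for some control.

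b) The phase $(t_0,x_0)\in D\times\mathbb{R}^n$ transfers to the phase $(t,y)$ if some trajectory has $x(t_0)=x_0$ and $x(t)=y$.

c) The phase $(t_0,x_0)$ is controllable if it transfers to $(t,0)$ for some $t>t_0$. The phase $(t,y)$ is reachable if $(t_0,0)$ transfers to it for some $t_0<t$. The system is completely controllable (completely reachable) from $t_0$ to $t$ if this pair of multitimes serves for every $x_0$ (for every $y$).
\end{definition}

To (\ref{sys}) we attach the \emph{Hamiltonian system} for the column $z=(x,p)\in\mathbb{R}^{2n}$:
\begin{equation}\label{ham}
\partial_\alpha z=H_\alpha z,\qquad
H_\alpha=\begin{pmatrix}M_\alpha&Q_\alpha\\0&-M_\alpha^\top\end{pmatrix}.
\end{equation}

\begin{proposition}\label{double}
i) The pair of conditions $(\ref{flat})$, $(\ref{gram})$ is equivalent to the symmetry of $\partial_\beta H_\alpha+H_\alpha H_\beta$ in $\alpha,\beta$.

ii) If $(x,p)$ solves $(\ref{ham})$ on $D$, then $u_\alpha=N_\alpha^\top p$ is a control with trajectory $x$.
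\end{proposition}

\begin{proof}
$i)$ We have
$$
\partial_\beta H_\alpha+H_\alpha H_\beta=
\begin{pmatrix}
\partial_\beta M_\alpha+M_\alpha M_\beta&\partial_\beta Q_\alpha+M_\alpha Q_\beta-Q_\alpha M_\beta^\top\\
0&(M_\beta M_\alpha-\partial_\beta M_\alpha)^\top
\end{pmatrix}.
$$
Symmetry in $\alpha,\beta$ means (\ref{flat}) for each diagonal block and (\ref{gram}) for the upper right block.

$ii)$ The first row of (\ref{ham}) is (\ref{sys}) with $u_\alpha=N_\alpha^\top p$. Since the $H_\alpha$ are $\mathcal{C}^1$, the solution is $\mathcal{C}^2$ and the $u_\alpha$ are $\mathcal{C}^1$. Differentiating (\ref{sys}) shows that (\ref{adm}) equals $\partial_\beta\partial_\alpha x-(\partial_\beta M_\alpha+M_\alpha M_\beta)x$, which is symmetric in $\alpha,\beta$.
\end{proof}

\begin{proposition}\label{ends}
Let $t_0\le t$ or $t\le t_0$. If $(x,p)$ solves $(\ref{ham})$ and $x(t_0)=x(t)=0$, then $h^\alpha N_\alpha^\top p=0$ on the closed segment $\gamma$, for each $\alpha$.
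\end{proposition}

\begin{proof}
By (\ref{ham}), $\partial_\alpha(p^\top x)=\|N_\alpha^\top p\|^2$. Integration along $\gamma$ gives
$$
0=\int_0^1\sum_\alpha h^\alpha\,\big\|(N_\alpha^\top p)(\gamma(\tau))\big\|^2\,\mathrm{d}\tau .
$$
The summands are continuous and have a common sign, so each vanishes.
\end{proof}

\section{Controlled nonautonomous system:\\ the gramian criterion}

Already the definition of the gramian needs the classical linear Frobenius theorem. We recall it with its usual proof.

\begin{theorem}[Frobenius]\label{frob}
Let $P_\alpha$ be square $\mathcal{C}^1$ matrix functions on $D$ such that $\partial_\beta P_\alpha+P_\alpha P_\beta$ is symmetric in $\alpha,\beta$. Then each Cauchy problem $\partial_\alpha z=P_\alpha z$, $z(t_0)=z_0$, has a unique solution on $D$.
\end{theorem}

\begin{proof}
For $w\in D-t_0$, let $\zeta(\tau,w)$ solve the linear ODE
$$
\partial_\tau\zeta=\sum_\beta w^\beta P_\beta(t_0+\tau w)\,\zeta,\qquad \zeta(0,w)=z_0 .
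$$
The only candidate is $z(s)=\zeta(1,s-t_0)$. Differentiating the ODE in $w^\alpha$ and using the hypothesis, we find that $\partial\zeta/\partial w^\alpha-\tau P_\alpha(t_0+\tau w)\zeta$ solves the same ODE. It vanishes at $\tau=0$, hence at $\tau=1$. This says that $\partial_\alpha z=P_\alpha z$.
\end{proof}

The \emph{fundamental matrix} $\chi(\cdot,t_0)$ is the solution of $\partial_\alpha X=M_\alpha X$, $X(t_0)=I_n$. By uniqueness $\chi(t_0,s)=\chi(s,t_0)^{-1}$, so $\partial_\alpha\chi(t_0,s)=-\chi(t_0,s)M_\alpha(s)$. Put
\begin{align*}
J(u)&=\int_\gamma\sum_\alpha\chi(t_0,s)N_\alpha(s)u_\alpha(s)\,\mathrm{d}s^\alpha,\\
\mathcal{C}(t_0,t)&=\int_\gamma\sum_\alpha\chi(t_0,s)Q_\alpha(s)\chi(t_0,s)^\top\mathrm{d}s^\alpha .
\end{align*}
The symmetric matrix $\mathcal{C}(t_0,t)$ is the \emph{controllability gramian}. As $u$ ranges over the controls, the vectors $J(u)$ form the \emph{controllability space} $\mathcal{V}(t_0,t)$. The definitions in \cite{GU} allow any path from $t_0$ to $t$; we have chosen the segment.

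\begin{theorem}[{\cite[Theorems 3.3 and 3.4]{GU}}]\label{nonaut}
Assume $(\ref{flat})$ and $(\ref{gram})$, and let $t_0,t\in D$ satisfy $t_0\le t$ or $t\le t_0$. Then $\mathcal{V}(t_0,t)=\im\mathcal{C}(t_0,t)$, and the phase $(t_0,x_0)$ transfers to $(t,y)$ if and only if
$$
x_0-\chi(t_0,t)y\in\im\mathcal{C}(t_0,t).
$$
\end{theorem}

\begin{proof}
Write $\mathcal{C}=\mathcal{C}(t_0,t)$ and $\mathcal{V}=\mathcal{V}(t_0,t)$. Every trajectory satisfies $\partial_\alpha(\chi(t_0,s)x)=\chi(t_0,s)N_\alpha u_\alpha$, hence
\begin{equation}\label{endpoint}
\chi(t_0,t)x(t)-x(t_0)=J(u).
\end{equation}
By Proposition \ref{double} and Theorem \ref{frob}, the system (\ref{ham}) has a solution with any given value $(x_0,v)$ at $t_0$. Its second component is $p(s)=\chi(t_0,s)^\top v$, so its control has $J(u)=\mathcal{C}v$. This proves $\im\mathcal{C}\subseteq\mathcal{V}$ and, by (\ref{endpoint}), the sufficiency of the condition.

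Now take $v\in\Ker\mathcal{C}$ and the solution starting at $(0,v)$. It has $x(t)=0$, so $h^\alpha v^\top\chi(t_0,s)N_\alpha(s)=0$ on $\gamma$ by Proposition \ref{ends}. Thus $v^\top J(u)=0$ for every control $u$. Hence $\mathcal{V}\subseteq(\Ker\mathcal{C})^\perp=\im\mathcal{C}$, and (\ref{endpoint}) gives the necessity.
\end{proof}

The other assertions of \cite[Theorem 3.4]{GU} are special cases. Transfer is a symmetric relation, so the condition can also be written as $y-\chi(t,t_0)x_0\in\im\mathcal{C}(t,t_0)$. Taking $y=0$, we see that $(t_0,x_0)$ is controllable exactly when $x_0\in\im\mathcal{C}(t_0,t)$ for some $t>t_0$. Taking $x_0=0$, we see that $(t,y)$ is reachable exactly when $y\in\im\mathcal{C}(t,t_0)$ for some $t_0<t$. Complete controllability and complete reachability from $t_0$ to $t>t_0$ both amount to $\rank\mathcal{C}(t_0,t)=n$.

\section{Controlled autonomous system:\\ the rank criterion}

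Let $M_\alpha$, $N_\alpha$ be constant and $D=\mathbb{R}^m$. The \emph{controllability matrix} $G$ is obtained by placing side by side, in any order, the blocks
$$
M_1^{k_1}\cdots M_m^{k_m}N_\alpha,\qquad 0\le k_1,\dots,k_m\le n-1,\quad\alpha=\overline{1,m}.
$$
The subspace $\im G$ contains every $\im N_\alpha$. It is invariant under every $M_\alpha$, by the Cayley--Hamilton theorem and because the $M_\alpha$ commute.

\begin{theorem}[{\cite[Theorem 4.2]{GU}}]\label{main}
Suppose that the constant matrices $M_\alpha$ and $Q_\alpha=N_\alpha N_\alpha^\top$ satisfy, for all $\alpha,\beta$,
$$
M_\alpha M_\beta=M_\beta M_\alpha,\qquad
M_\alpha Q_\beta+Q_\beta M_\alpha^\top=M_\beta Q_\alpha+Q_\alpha M_\beta^\top .
$$
Let $t_0<t$ or $t<t_0$, and put $A=\sum_\alpha(t^\alpha-t_0^\alpha)M_\alpha$. Then the phase $(t_0,x_0)$ transfers to $(t,y)$ if and only if
$$
y-e^Ax_0\in\im G .
$$
\end{theorem}

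\begin{proof}
\emph{Necessity.} Along $\gamma$, a trajectory satisfies $\dot x=Ax+\sum_\alpha h^\alpha N_\alpha u_\alpha$. In the quotient $\mathbb{R}^n/\im G$ this reads $\dot x=Ax$. Hence $x(t)-e^Ax(t_0)\in\im G$.

\emph{Sufficiency.} By Proposition \ref{double}, the matrices $H_\alpha$ commute. Therefore
\begin{equation}\label{flow}
z(s)=\begin{pmatrix}x(s)\\p(s)\end{pmatrix}
=\exp\Big(\sum_\alpha(s^\alpha-t_0^\alpha)H_\alpha\Big)\begin{pmatrix}x_0\\v\end{pmatrix}
\end{equation}
solves (\ref{ham}), and $x$ is a trajectory. It has $x(t)=e^Ax_0+Kv$, where $K$ is the upper right block of the exponential at $s=t$. We must show that $\im K=\im G$. The necessity part gives $\im K\subseteq\im G$, so by counting dimensions it is enough to prove $\Ker K\subseteq\Ker G^\top$.

Let $Kv=0$ and take $x_0=0$ in (\ref{flow}). Then $x$ vanishes at $t_0$ and at $t$. So does every $N_\alpha^\top p$, by Proposition \ref{ends}, since no $h^\alpha$ is zero. In particular,
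$$
N_\alpha^\top v=0 .
$$
Moreover, the first component $M_\alpha x+N_\alpha N_\alpha^\top p$ of $H_\alpha z$ vanishes at $t_0$ and at $t$. As $H_\alpha$ commutes with the exponential, $H_\alpha z$ is again of the form (\ref{flow}), with initial value $(0,-M_\alpha^\top v)$. Consequently,
$$
KM_\alpha^\top v=0 .
$$
Thus $\Ker K$ is invariant under all the $M_\alpha^\top$ and is annihilated by all the $N_\alpha^\top$. It is therefore annihilated by $G^\top$.
\end{proof}

The remaining assertions of \cite[Theorems 4.1 and 4.2]{GU} follow at once.

\begin{corollary}
Under the hypotheses of Theorem $\ref{main}$:

i) the transfer condition is equivalent to $x_0-e^{-A}y\in\im G$;

ii) at any multitime, a phase is controllable if and only if it is reachable, if and only if its state lies in $\im G$;

iii) for every pair $t_0<t$, complete controllability and complete reachability from $t_0$ to $t$ are each equivalent to $\rank G=n$;

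iv) for $t_0<t$, we have $\im\mathcal{C}(t_0,t)=\im\mathcal{C}(t,t_0)=\im G$.
\end{corollary}

\begin{proof}
The equality $e^A(\im G)=\im G$ gives $i)$. Putting $y=0$ or $x_0=0$ gives $ii)$ and $iii)$. For $iv)$, compare $i)$ with Theorem \ref{nonaut} when $y=0$, for both orders of the two multitimes.
\end{proof}

\section{Comments}

In \cite{GU} the rank criterion is reached in four stages. The Frobenius theorem and path independent integrals give a solution formula. Two separate computations (Propositions 3.1 and 3.2 there) show that the gramian is well defined and that its controls are admissible. Two inclusions then identify $\mathcal{V}$ with $\im\mathcal{C}$. Two more identify $\im\mathcal{C}$ with $\im G$; they use broken paths through every interior point of a box, mixed derivatives of order up to $m(n-1)$, and the exponential series.

Theorem \ref{main} needs only Propositions \ref{double} and \ref{ends}. The trajectories (\ref{flow}) are explicit, so no existence theorem is required, and admissibility is the equality of their mixed derivatives. The analysis on the box is replaced by one multiplication by $H_\alpha$, evaluated at two points. By (\ref{endpoint}), the block $K$ equals $e^A\mathcal{C}(t_0,t)$, but the proof does not use this. In the nonautonomous case the gain is smaller: Proposition \ref{double} replaces the two computations, and the orthogonality argument remains the classical one.

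The proof of Theorem \ref{main} has two by-products, under the same hypotheses on the constant matrices. First, $G$ can be shortened. Take $h=(1,\dots,1)$, so that $A=M_1+\dots+M_m$, and put
$$
N=(N_1\ \cdots\ N_m),\qquad G_0=(N\ \ AN\ \cdots\ A^{n-1}N).
$$
The necessity argument works for any $A$-invariant subspace containing $\im N$, in particular for $\im G_0$. Hence $\im G=\im K\subseteq\im G_0\subseteq\im G$. So $G_0$, which has $mkn$ columns, can replace $G$, which has $mkn^m$. Reductions to a single direction also occur, under different hypotheses, in the theory of operator vessels \cite{BV}.

Second, the criterion of Theorem \ref{main} holds for almost every $h\in\mathbb{R}^m$, whether or not the multitimes are comparable. Indeed, the necessity part, and with it $\im K\subseteq\im G$, holds for all $h$. If $G\ne0$, some minor of $K$ of order $\rank G$ is nonzero at $h=(1,\dots,1)$. This minor is analytic in $h$, so $\im K=\im G$ outside a set of measure zero. Exceptional $h\ne0$ do occur. For $m=n=2$, $k=1$ and
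$$
M_1=M_2=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad N_1=N_2=\begin{pmatrix}0\\1\end{pmatrix},
$$
the hypotheses hold and $\rank G=2$. Yet every trajectory has $\partial_1x^1=\partial_2x^1$, so no control changes $x^1$ in the direction $h=(1,-1)$.

\end{document}
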